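# A short convergence proof for the box-constrained multiplicative iterative algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The main convergence theorem of Chan and Ma states that, for a continuously differentiable objective, their box-constrained multiplicative iterative (BCMI) algorithm decreases the objective monotonically and has only stationary limit points. We prove it in two paragraphs from compactness and the definition of the derivative. The proof applies to the algorithm with Armijo's line search, under a local bound on the gradient splitting that the original proof also uses. Stationarity here means that the derivative vanishes in every coordinate not at a bound. A counterexample shows that the theorem is false if stationarity is read as the full Karush-Kuhn-Tucker (KKT) condition. We prove that stronger conclusion for convex objectives when the denominators of the update are bounded away from zero.**

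Keywords: Box constraints, multiplicative iterative algorithm, Armijo line search, global convergence, KKT condition.

## I. Introduction

Penalized likelihood image restoration minimizes the sum of a data term and a penalty, and the dynamic range of the pixels confines the unknown image to a box. Chan and Ma [1] introduced the BCMI algorithm for this problem. Their main theorem [1, Theorem 1] asserts that the objective values decrease to a stationary value and that all limit points of the iterates are stationary.

Their proof invokes Zangwill's global convergence theorem [2], which requires a closed iteration mapping. The verification of closedness has two gaps. It passes a strict inequality to the limit, and it treats the search direction as continuous, although the direction jumps where the algorithm changes updating formula.

The simplest alternative known to us is the textbook analysis of Armijo's rule [3, Propositions 1.2.1 and 2.2.1]; see also [4, Proposition 2.1]. It shows that the step sizes would have to vanish near a nonstationary limit point, returns to the last rejected step, applies the mean value theorem, and takes a limit in which point, direction and step all vary.

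We instead choose *one step size at the limit point* and observe that it remains acceptable nearby. The fact that makes the line search terminate then also proves convergence. No closed mapping, rejected step or mean value theorem is needed. The underlying principle, that uniform descent near a point excludes it as a limit point, is classical [5].

Two matters of interpretation affect the truth of the theorem. First, [1] gives no formula for its stationary set. We use the solutions of the equations [1, (4) and (5)] from which the algorithm is derived, and treat the KKT sign conditions in a separate theorem, as [1] does. Second, we use Armijo's rule as described in [1, Section II], whereas [1, Fig. 1] accepts a full step after any decrease. In both cases the other interpretation makes the theorem false.

Section II recalls the algorithm. Section III proves the main theorem and its companions. Section IV treats convex objectives, Section V gives the two counterexamples, and Section VI concludes. No cited result is used in the proofs.

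## II. The method

The problem is to minimize $\Phi(\mathbf x)=-\sum_j l_j(A_j\mathbf x)+\lambda\mathcal J(\mathbf x)$ over $\Omega=[0,b]^n$. Here the $l_j$ are log-likelihoods, the $A_j$ are the rows of the blurring matrix, and $\mathcal J$ is the penalty. Write $\mathbf g=\Phi'$. The stationary set is

$$\Gamma=\{\mathbf x\in\Omega:\ x_i(b-x_i)\,g_i(\mathbf x)=0\text{ for all }i\}.\tag{1}$$

A point of $\Gamma$ satisfies the KKT condition if also $g_i\ge0$ where $x_i=0$, and $g_i\le 0$ where $x_i=b$. These inequalities are printed as strict in [1], but the strict version has no solution for $\Phi(x)=x^2$.

BCMI uses a splitting $g_i=\delta_{2i}-\delta_{1i}$ into functions $\delta_{1i}\ge0$ and $\delta_{2i}>0$ of $\mathbf x$. The positive terms of $g_i$ go into $\delta_{2i}$, the magnitudes of the negative terms go into $\delta_{1i}$, and a constant $\varepsilon\ge0$ is added to both. From $\mathbf x\in\Omega$ it forms the trial point $\mathbf z$ with $z_i=x_i-s_ig_i(\mathbf x)$, where by [1, (14)–(17)]

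$$s_i=\begin{cases}
x_i/\delta_{2i}&\text{if }0<x_i<b,\ x_i\delta_{1i}\le b\delta_{2i},\\
(b-x_i)/\delta_{1i}&\text{if }0<x_i<b,\ x_i\delta_{1i}> b\delta_{2i},\\
b/\max\{50\delta_{2i},|g_i|\}&\text{if }x_i=0,\ g_i<0,\\
b/\max\{50\delta_{1i},|g_i|\}&\text{if }x_i=b,\ g_i>0,\\
0&\text{otherwise.}
\end{cases}\tag{2}$$

Fix $\xi,\rho\in(0,1)$. For arbitrary $\mathbf x,\mathbf z\in\Omega$, put $D(\mathbf x,\mathbf z)=\mathbf g(\mathbf x)^\top(\mathbf x-\mathbf z)$. The Armijo condition is

$$\Phi(\mathbf x+\omega(\mathbf z-\mathbf x))\le\Phi(\mathbf x)-\xi\omega D(\mathbf x,\mathbf z).\tag{3}$$

The sign is the one used in [1, (22)]; it is misprinted in [1, (19)].

Start from $\mathbf x^{(0)}\in\Omega$. Let $\mathbf z^{(k)}$ be the trial point of $\mathbf x^{(k)}$, and let $\omega_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies (3) at this pair. The next iterate is

$$\mathbf x^{(k+1)}=\mathbf x^{(k)}+\omega_k(\mathbf z^{(k)}-\mathbf x^{(k)}).$$

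We abbreviate

$$D_k=D(\mathbf x^{(k)},\mathbf z^{(k)})=\sum_i s_i^{(k)}g_i(\mathbf x^{(k)})^2\ge0.\tag{4}$$

## III. Convergence properties

For differentiable $\Phi$, the left side of (3) equals $\Phi(\mathbf x)-\omega D(\mathbf x,\mathbf z)+o(\omega)$. Since $\xi<1$, we have the following fact.

$(*)$ *If $\mathbf x,\mathbf z\in\Omega$ and $D(\mathbf x,\mathbf z)>0$, then (3) holds strictly for all small $\omega>0$.*

**Lemma 1:** If $\Phi$ is differentiable on $\Omega$, then the BCMI sequence is well defined and stays in $\Omega$.

*Proof:* Let $\mathbf x=\mathbf x^{(k)}\in\Omega$. In the first case of (2), $z_i=x_i\delta_{1i}/\delta_{2i}\in[0,b]$. In the second, $\delta_{1i}>\delta_{2i}$, so $z_i=b-(b-x_i)\delta_{2i}/\delta_{1i}\in[x_i,b]$. In the others, $x_i$ moves inward from an endpoint by at most $b$. Hence the segment from $\mathbf x$ to $\mathbf z$ lies in $\Omega$. If $D_k>0$, the line search stops by $(*)$. If $D_k=0$, then $\mathbf z=\mathbf x$ by (4), and $\omega_k=1$. ■

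We use the following hypotheses.

**Property A:** $\Phi$ is continuously differentiable on $\Omega$.

**Property B:** For each $i$, the functions $\delta_{1i}$ and $\delta_{2i}$ are bounded near every point of $\Omega$ at which $x_i>0$ and $g_i\ne0$.

Property A is the stated hypothesis of [1]. Property B holds for every bounded splitting, and it is implicit in [1], whose proof takes $x_i\delta_{1i}/\delta_{2i}$ to be continuous. Indeed, at the points in question the ratio $r=\delta_{1i}/\delta_{2i}$ is then continuous and different from $1$, so $\delta_{2i}=g_i/(1-r)$ and $\delta_{1i}=r\delta_{2i}$ are continuous there.

**Theorem 1:** Under Properties A and B, every limit point of a BCMI sequence belongs to $\Gamma$. There is at least one limit point $\mathbf x^*$, and $\Phi(\mathbf x^{(k)})$ decreases monotonically to $\Phi(\mathbf x^*)$.

*Proof:* By (3),

$$\Phi(\mathbf x^{(k)})-\Phi(\mathbf x^{(k+1)})\ge\xi\omega_kD_k\ge0.$$

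Since $\Phi$ is bounded, the values decrease to a limit and $\omega_kD_k\to0$. Limit points exist because $\Omega$ is compact, and by continuity $\Phi$ takes the limiting value at each of them.

Suppose a limit point $\mathbf x^*$ has $0<x_i^*<b$ and $g_i(\mathbf x^*)\ne0$ for some $i$. Pass to a subsequence along which $(\mathbf x^{(k)},\mathbf z^{(k)})\to(\mathbf x^*,\mathbf z^*)\in\Omega\times\Omega$. By (2) and Property B, $s_i^{(k)}$ is eventually bounded away from zero, so (4) gives $D_k\to D(\mathbf x^*,\mathbf z^*)>0$. By $(*)$, some power $\omega=\rho^j$ satisfies (3) strictly at $(\mathbf x^*,\mathbf z^*)$. Both sides of (3) are continuous in $(\mathbf x,\mathbf z)$, so this same power satisfies (3) at all late terms of the subsequence. For those terms $\omega_k\ge\rho^j$, which contradicts $\omega_kD_k\to0$. ■

This completes the proof of the main theorem. The rest of the paper concerns its consequences and its limits.

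*Remark:* Property B cannot be omitted for arbitrary splittings. Take $\Phi(x)=x$ on $[0,4]$, with $\delta_2=2x/(x-1)$ and $\delta_1=\delta_2-1$ for $x>1$. From $x^{(0)}=2$, each iteration halves $x-1$, so $x^{(k)}\to1\notin\Gamma$.

We turn to the counterparts of [1, Theorems 2–4]. The argument for [1, Theorem 2] tacitly needs an upper bound on the $s_i$. We obtain one from the condition

$$\delta_{2i}\ge m>0\quad\text{on }\Omega\text{ for all }i,\tag{5}$$

which holds with $m=\varepsilon$ whenever $\varepsilon>0$.

**Theorem 2:** Under Property A and (5), $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|\to0$.

*Proof:* Every case of (2) gives $s_i\le2b/m$. In the second case use $\delta_{1i}>\delta_{2i}$, and in the fourth use $\delta_{1i}+|g_i|=\delta_{2i}$. Hence

$$\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|^2\le(2b/m)\,\omega_kD_k.$$

The right side tends to zero by the first paragraph of the proof of Theorem 1. ■

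The next lemma is a form of Ostrowski's theorem [6].

**Lemma 2:** Let a bounded sequence in $\mathbb R^n$ have increments tending to zero. If one of its limit points is isolated among the limit points, then the sequence converges.

*Proof:* Let $\mathbf a$ be that point, and choose $r>0$ so that it is the only limit point with $\|\mathbf v-\mathbf a\|\le2r$. The compact shell $r\le\|\mathbf v-\mathbf a\|\le2r$ is visited only finitely often. Once the increments are smaller than $r$, the sequence cannot jump across it. The sequence therefore eventually stays within distance $r$ of $\mathbf a$, and so converges to $\mathbf a$. ■

**Theorem 3:** Assume Properties A and B and (5). If the set $\Gamma_0=\{\mathbf x\in\Gamma:\Phi(\mathbf x)=\lim_k\Phi(\mathbf x^{(k)})\}$ is discrete, then the iterates converge to a point of $\Gamma_0$.

*Proof:* All limit points lie in $\Gamma_0$ by Theorem 1. Apply Theorem 2 and Lemma 2. ■

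**Theorem 4:** Assume Properties A and B. If $\mathbf g(\mathbf x^{(k)})$ converges, in particular if $\mathbf x^{(k)}$ converges, then every limit point $\mathbf x^*$ satisfies the KKT condition.

*Proof:* The gradients converge to $\mathbf g(\mathbf x^*)$. If $g_i(\mathbf x^*)<0$, then by (2) the sequence $x_i^{(k)}$ is eventually positive and nondecreasing. Thus $x_i^*>0$, and Theorem 1 forces $x_i^*=b$. In the same way, $g_i(\mathbf x^*)>0$ forces $x_i^*=0$. ■

## IV. Convex objectives and the TV penalty

For convex objectives the KKT condition follows without discreteness. Gonzaga and Carlos [7] proved the corresponding result for affine scaling; see also [8]. We adapt the idea, familiar from that literature, of showing that the gradient is constant on the limit set. It is related to Mangasarian's description of the solution set of a convex program [9].

**Theorem 5:** Assume Properties A and B and (5). If $\Phi$ is convex, then every limit point of a BCMI sequence minimizes $\Phi$ over $\Omega$.

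*Proof:* Let $\mathbf u$ and $\mathbf v$ be limit points that have the same coordinates at $0$ and the same coordinates at $b$. Theorem 1 gives $\Phi(\mathbf u)=\Phi(\mathbf v)$ and $\mathbf g(\mathbf u)^\top(\mathbf v-\mathbf u)=0$. By convexity, for all $\mathbf x\in\Omega$,

$$\Phi(\mathbf x)\ge\Phi(\mathbf u)+\mathbf g(\mathbf u)^\top(\mathbf x-\mathbf u)=\Phi(\mathbf v)+\mathbf g(\mathbf u)^\top(\mathbf x-\mathbf v).$$

Thus $\mathbf v$ minimizes $\Phi(\mathbf x)-\mathbf g(\mathbf u)^\top\mathbf x$ over $\Omega$. Consequently $g_i(\mathbf v)-g_i(\mathbf u)$ is nonnegative where $v_i=0$, nonpositive where $v_i=b$, and zero elsewhere. Exchanging $\mathbf u$ and $\mathbf v$ gives $\mathbf g(\mathbf u)=\mathbf g(\mathbf v)$.

The bounded sequence $\mathbf g(\mathbf x^{(k)})$ therefore has at most $3^n$ limit points. Its increments tend to zero by Theorem 2 and uniform continuity, so it converges by Lemma 2. Theorem 4 gives the KKT condition, which implies optimality for convex $\Phi$. ■

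Consider now the smoothed total variation (TV) problems of [1, Section IV], with nonnegative blurring matrix and data, and with $\varepsilon>0$. For the Gaussian and smoothed salt-and-pepper models, $\Phi$ is smooth and convex and the splitting is continuous. Theorems 1 and 5 apply directly.

The Poisson objective can equal $+\infty$ on the boundary, so it need not have Property A. However, if $\Phi(\mathbf x^{(0)})<\infty$, the iterates stay in the compact set $\{\mathbf x\in\Omega:\Phi(\mathbf x)\le\Phi(\mathbf x^{(0)})\}$. Near this set $\Phi$ is smooth and the splitting is continuous. The proofs use regularity only there, so both theorems hold for this model too.

## V. Counterexamples

Take $b=4$, $l_j\equiv0$, $\lambda=\varepsilon=1$ and $\mathcal J=\Phi$. The splitting of [1] is then

$$\delta_{1i}=1+\max\{0,-g_i\},\qquad\delta_{2i}=1+\max\{0,g_i\}.$$

For every continuously differentiable $\Phi$, Properties A and B and (5) all hold.

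Let $H(t)=\operatorname{sign}(t)(e^{|t|}-1)$, a $C^1$ function. If $g_i=H(t)$, then $\delta_{1i}/\delta_{2i}=e^{-t}$. The following elementary case of Whitney's extension theorem [10] lets us prescribe the iterates.

**Lemma 3:** Let $\mathbf x^{(k)}\in(0,4)^n$ be distinct points, none of which is a limit point of the sequence. Put $G_i^{(k)}=H(\log(x_i^{(k)}/x_i^{(k+1)}))$. Suppose $\Psi\in C^1(\mathbb R^n)$ and

$$\mathbf e^{(k)}=\mathbf G^{(k)}-\Psi'(\mathbf x^{(k)})\to0.$$

Then some $\Phi\in C^1(\mathbb R^n)$ satisfies $\Phi(\mathbf x^{(k)})=\Psi(\mathbf x^{(k)})$ and $\Phi'(\mathbf x^{(k)})=\mathbf G^{(k)}$ for all $k$. For this $\Phi$, the trial point of $\mathbf x^{(k)}$ is $\mathbf x^{(k+1)}$, and $\Phi'=\Psi'$ at every limit point.

*Proof:* Choose disjoint closed balls with centers $\mathbf x^{(k)}$ and radii $0<r_k\le1$. Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near the origin. Set

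$$\Phi(\mathbf x)=\Psi(\mathbf x)+\sum_k\chi\!\left(\frac{\mathbf x-\mathbf x^{(k)}}{r_k}\right)(\mathbf x-\mathbf x^{(k)})^\top\mathbf e^{(k)}.$$

The summands have disjoint supports and $C^1$ norms $O(\|\mathbf e^{(k)}\|)$, so the series converges in $C^1$. The values and gradients at $\mathbf x^{(k)}$ are as required. The first case of (2) gives the trial point, and the last assertion follows from $\mathbf e^{(k)}\to0$. ■

### A. A limit point that violates the KKT condition

Boundary fixed points of multiplicative methods need not be KKT points [11]. In our example one coordinate oscillates slowly, while another tends to zero although its partial derivative is sometimes negative. Anagnostides et al. [12] used this mechanism for continuous-time follow-the-regularized-leader dynamics.

Let $\Psi(u,v,w)=uH(2v-3)+(w-1)^2$, and let $\mathbf x^{(k)}=(u_k,v_k,w_k)$ with

$$u_k=\exp\!\big(-k-6k^{2/3}\sin k^{1/3}\big),\qquad v_k=2+\cos k^{1/3},\qquad w_k=1+k^{-1/8}.$$

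For large $k$ these points lie in $(0,4)^3$, and $u_k\le e^{-k/2}$. Since $w_k$ decreases strictly, the points are distinct and none is a limit point. Differentiating the formulas with respect to $k$ gives

$$\log\frac{u_k}{u_{k+1}}=2v_k-3+o(1),\qquad v_{k+1}-v_k=O(k^{-2/3}),\qquad w_{k+1}-w_k=O(k^{-9/8}).$$

Hence

$$\mathbf G^{(k)}=\big(H(2v_k-3)+o(1),\ O(k^{-2/3}),\ O(k^{-9/8})\big)=\Psi'(\mathbf x^{(k)})+o(1),$$

and Lemma 3 applies to a tail of the sequence. For the resulting $\Phi$,

$$D_k=O(k^{-4/3}),\qquad\Phi(\mathbf x^{(k)})-\Phi(\mathbf x^{(k+1)})\sim\tfrac14k^{-5/4}.$$

Since $5/4<4/3$, the step $\omega=1$ satisfies (3) for all $k$ from some $k_0$ on. BCMI started at $\mathbf x^{(k_0)}$ therefore generates exactly this tail.

The numbers $k^{1/3}$ tend to infinity with vanishing increments, so $\mathbf x^*=(0,1,1)$ is a limit point. There $x_1^*=0$ but $g_1(\mathbf x^*)=H(-1)=1-e<0$. Thus $\Gamma$ in Theorem 1 cannot be replaced by the set of KKT points, nor by the zero set of $\Phi'$.

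### B. Accepting a full step after any decrease

We adapt a familiar example of insufficient descent [3, Section 1.2]. Let $n=1$, $\Psi(x)=(x-2)^2$, and

$$x^{(k)}=2+(-1)^k(1+1/k),\qquad k\ge2.$$

Since $H(\pm\log3)=\pm2$, both $G^{(k)}$ and $\Psi'(x^{(k)})$ equal $2(-1)^k+o(1)$, so Lemma 3 applies. The values $\Phi(x^{(k)})=(1+1/k)^2$ decrease strictly, so the shortcut in [1, Fig. 1] accepts every full step. The limit points $1$ and $3$ are interior, with derivatives $-2$ and $2$. Neither lies in $\Gamma$.

## VI. Conclusion

Under Properties A and B, the main convergence theorem for BCMI with Armijo's rule follows from one observation: a step that passes the test strictly at a limit point also passes it nearby. The limit points satisfy the KKT condition if, in addition, the iterates converge, or the objective is convex and (5) holds. For general nonconvex objectives they need not.
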